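# Dimensionally Distributed Learning: Sharp Limits on Stability Beyond Mean Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative conditional expectation algorithm (ICEA) of Zheng, Kulkarni and Poor never increases the mean square error. This paper determines what it can do to the other moments of the error, when the agents compute exact conditional expectations and the feature distribution is arbitrary. For two agents and $1<p<\infty$, the worst-case factor by which $n$ rounds multiply the $L^p$ error has order $n^{|1/2-1/p|}$. For three or more agents the factor is exponential for every $p\ne2$, and we find its base exactly. One system, with a bounded additive hidden rule, attains this base for all $2<p<\infty$ while its root-mean-square error (RMSE) is $o(1/n)$. No linear protocol with coefficients fixed in advance avoids the instability. With three or more agents and $p>2$, guaranteeing a small RMSE $\epsilon$ on bounded additive rules forces a worst-case $L^p$ error of $e^{c/\epsilon}$ on the same class. This is optimal up to the constant $c$.

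## I. Introduction

In dimensionally distributed learning, each agent observes some of the features of every instance, and a fusion center holds the responses. Zheng, Kulkarni and Poor [1] proposed ICEA for this setting. It is a form of backfitting [2]: the agents take turns fitting the residual stored at the center.

For two agents, [1] uses Jensen's inequality to show that a round acts non-expansively on each agent's estimator. For jointly Gaussian features and polynomial rules it obtains a contraction, and it asks for better ways to select and combine the agents' fits. Jensen's inequality holds in every $L^p$. One may therefore hope that ICEA, or a refinement of it, also controls higher moments of the error, which measure rare but large mistakes. We determine how far this is possible.

In mean square the algorithm is well understood. It converges for any number of agents [3], and Badea and Seifert [4] and Reich and Zalas [5] give sharp polynomial rates. Results in other norms, such as [6] and [7], restrict the distribution of the features. The $L^p$ algorithm studied in [8] is a different one, because it fits by best $L^p$ approximation. The closest distribution-free result that we know concerns a single update, whose worst-case $L^p$ norm was found by Franchetti and by Shargorodsky and Sharia [9]. Iterating it gives an exponential upper bound, but does not show whether the losses accumulate.

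We show that they accumulate polynomially for two agents (Theorem 1) and exponentially for three or more (Theorems 2 and 3), with sharp exponents in both cases. Theorem 4 gives the lower bound for all linear protocols. To our knowledge these results are new.

Several tools are borrowed. Lemma 1 is a gradient estimate of a kind known for random walks [10]. The upper bound of Theorem 2 uses Lumer's numerical range [11]. The coefficients in Lemma 2 have the form of regression coefficients of stable vectors [12]. Lemma 3 adapts Stein's randomization argument [13], and Section VII-B uses classical Chebyshev acceleration [14].

## II. Description of the Problem

A *system* is a random vector $X=(X_1,\dots,X_D)$, $D\ge2$, where $X_j$ collects the features of agent $j$. The feature sets may overlap. A *hidden rule* is a real function $\phi(X)$. As in [1], agent $j$ can apply
$$E_j=\mathbb E[\,\cdot\mid X_j]$$
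exactly. Agent indices are read modulo $D$. Norms refer to the law of $X$, and $p'$ is the exponent conjugate to $p$. A rule is *bounded additive* if
$$\phi=\sum_j\phi_j(X_j),\qquad \sum_j\|\phi_j\|_\infty\le1 .$$

We use two conventions. First, a real operator has the same norm on real and complex $L^p$, as one sees by averaging $|\mathrm{Re}(e^{i\theta}f)|^p$ over $\theta$. Complex test functions are therefore allowed. Second, a *mixture* of countably many systems is formed by choosing one at random and revealing its label to every agent. Each $E_j$ then acts on each piece separately.

## III. Communication Restrictions

Suppose that the center may send any agent a linear combination of $\phi$ and earlier replies, and that the agent returns its conditional expectation. The final estimator is a linear combination of the replies. The schedule and the coefficients are fixed in advance. Memory is unlimited, and any finite number of messages is allowed.

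We call this a *linear protocol*. Its error is $W\phi$, where $W$ is a real polynomial in the noncommuting symbols $E_1,\dots,E_D$ with constant term $1$. The definition covers arbitrary orders, parallel updates, damping, momentum and averaging.

For any real polynomial $W$ in these symbols, put
$$\Gamma_p(W)=\sup_{\|\phi\|_p\le1}\|W\phi\|_p,\qquad B_p(W)=\sup_{\|\phi\|_\infty\le1}\|W\phi\|_p,\qquad \mathcal E_p(W)=\sup_{\phi\text{ bounded additive}}\|W\phi\|_p .$$
Each supremum also runs over all systems with $D$ agents.

## IV. Iterative Conditional Expectation Algorithm

### A. Basic Idea of the Instability

Suppose that three features satisfy $E_jX_k=\rho X_j$ for all $j\ne k$. On linear rules ICEA is then a three-dimensional iteration, which is unstable if $\rho<-1/2$. Finite variances exclude this case, since the correlation matrix would not be positive semidefinite.

However, the same regression identities can hold with $\rho<-1/2$ on the part of the distribution that carries almost all of the $p$th moment. Our constructions exploit this.

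### B. The Recursion in Detail

ICEA starts from $\zeta_0=\phi$. At update $t\ge1$ it sets $\Delta_t=E_t\zeta_{t-1}$ and $\zeta_t=\zeta_{t-1}-\Delta_t$. Its error after $n$ rounds is
$$r_n=\zeta_{nD}=R^n\phi,\qquad R=(I-E_D)\cdots(I-E_1).$$
The adjoint of $R$ is a round with the agents in reverse order, so
$$\Gamma_p(R^n)=\Gamma_{p'}(R^n).\tag{1}$$

Put $\Delta_t=0$ for $t\le0$. The sum $\sum_{i=0}^{D-1}\Delta_{t-i}$ equals $\phi-\zeta_t$ if $t\le D$, and $\zeta_{t-D}-\zeta_t$ otherwise. Since $E_t\zeta_t=0$ for $t\ge1$,
$$\Delta_t+\sum_{i=1}^{D-1}E_t\Delta_{t-i}=\mathbf 1_{\{t\le D\}}E_t\phi,\qquad t\ge1.\tag{2}$$

## V. Theoretical Analysis of ICEA

How large can the error become, and can this happen for a rule that the agents are able to represent exactly? We begin with two agents. The three lemmas used below are stated and proved in the appendix.

### A. Polynomial Growth for the Two Agent Case

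**Theorem 1.** *For $D=2$, $1<p<\infty$ and $n\ge1$,*
$$\tfrac14\,n^{|1/2-1/p|}\le\Gamma_p(R^n)\le C_p\,n^{|1/2-1/p|}.$$

*Proof.* By (1) we may assume $p\ge2$. The upper bound for $p=2$ is immediate. For $p>2$, (2) gives
$$R^{n+1}-R^n=(I-E_2)(E_1E_2)^n(I-E_1).$$
Let $n\ge2$ and $k=\lfloor n/2\rfloor$. Split the middle power, take the adjoint of the second factor, and apply Lemma 1:
$$\|R^{n+1}-R^n\|_{p\to p}\le\|(I-E_2)(E_1E_2)^k\|_{p\to p}\,\|(I-E_1)(E_2E_1)^{n-k}\|_{p'\to p'}\le C_pn^{-1/p-1/2}.$$
Summing over $n$ proves the upper bound.

For the lower bound we use one step of a random-scan Gibbs sampler. Let $a_1,\dots,a_n$ be the standard basis of $\mathbb R^n$, and let $a_0=n^{-1/2}\sum_{i\ge1}a_i$. Let $Z$ be standard normal in $\mathbb R^n$, and let $\nu$ be independent and uniform on $\{0,\dots,n\}$. Set
$$X_1=Z,\qquad X_2=\big(\nu,\;Z-\langle Z,a_\nu\rangle a_\nu\big).$$
For $\theta\in\mathbb R^{n+1}$ put $f_\theta=\theta_\nu\langle Z,a_\nu\rangle$. Then $\|f_\theta\|_p$ is a fixed multiple of $\|\theta\|_{\ell^p}$. Moreover,
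$$E_2f_\theta=0,\qquad E_1f_\theta=\frac1{n+1}\sum_i\theta_i\langle Z,a_i\rangle,\qquad (I-E_2)\langle Z,v\rangle=\langle v,a_\nu\rangle\langle Z,a_\nu\rangle .$$
Thus $R$ acts on $\theta$ as $I-A/(n+1)$, where $A$ is the Gram matrix of $a_0,\dots,a_n$.

The vectors $(\pm\sqrt n,1,\dots,1)$ are eigenvectors of $A$, with eigenvalues $2$ and $0$. Start from their average $(0,1,\dots,1)$, whose norm is $n^{1/p}$. After $n$ rounds, coordinate $0$ has modulus
$$\frac{\sqrt n}2\Big(1-\Big(1-\frac2{n+1}\Big)^n\Big)\ge\frac{\sqrt n}4.\qquad\square$$

On bounded additive rules, two agents cause no growth at all. In that case $r_n=-(I-E_2)(E_1E_2)^n\phi_2$, so Lemma 1 gives
$$\mathcal E_\infty(R^n)\le2,\qquad \mathcal E_p(R^n)\le C_pn^{-1/p}\quad(2\le p<\infty).\tag{3}$$

### B. The Exact Exponential Rate

Fix $1<p<\infty$. For complex $u$ let $J(u)=|u|^{p-2}\bar u$, with $J(0)=0$. For $u\in\mathbb C^D$ with $\sum_j|u_j|^p=1$, define
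$$c_i(u)=\sum_{j=1}^Du_{j-i}J(u_j),\qquad 1\le i\le D-1.$$
Let $K\subset\mathbb C^{D-1}$ be the convex hull of the vectors $c(u)$. It is compact. Put
$$\lambda=\max\big\{|z|:\ z^{D-1}+c_1z^{D-2}+\dots+c_{D-1}=0\text{ for some }c\in K\big\},\qquad \Lambda_D(p)=\lambda^D.\tag{4}$$

**Theorem 2.** *For $D\ge2$, $1<p<\infty$ and $n\ge1$,*
$$\Lambda_D(p)^n\le\Gamma_p(R^n)\le C_D\,n^D\Lambda_D(p)^n .$$
*Moreover, $\Lambda_D(p)>1$ if and only if $D\ge3$ and $p\ne2$.*

*Proof.* For $c=c(u)$, the value of the polynomial in (4) at $z=1$ is
$$1+\sum_ic_i(u)=\Big(\sum_ju_j\Big)\Big(\sum_jJ(u_j)\Big).\tag{5}$$
Choosing $\sum_ju_j=0$ shows that $\lambda\ge1$.

*Upper bound.* Fix a system. Let $\mathcal B$ be the space of tuples $u=(u_j(X_j))_{j\le D}$ of complex functions, with norm $(\sum_j\|u_j\|_p^p)^{1/p}$. For $w\in\mathbb C$ define an operator on $\mathcal B$ by
$$(M(w)u)_j=u_j+\sum_{i=1}^{D-1}w^iE_ju_{j-i}.$$
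Suppose that $\|u\|=1$. Since $J(u_j)$ is a function of $X_j$,
$$\sum_j\mathbb E\big[J(u_j)(M(w)u)_j\big]=1+\sum_ic_iw^i,\qquad c_i=\mathbb E\sum_ju_{j-i}J(u_j).$$
By homogeneity, $c$ is an average of points of $K$ with respect to the probability density $\sum_j|u_j|^p$. Hence $c\in K$, and
$$1+\sum_ic_iw^i=\prod_{k=1}^{D-1}(1-z_kw)\quad\text{with all }|z_k|\le\lambda .$$
Hölder's inequality now gives, for every $u\in\mathcal B$,
$$\|M(w)u\|\ge(1-\lambda|w|)^{D-1}\|u\|,\qquad |w|<1/\lambda.\tag{6}$$
The set of $w$ in this disc for which $M(w)$ is invertible is open and contains $0$. By (6) it is relatively closed, so it is the whole disc.

The series $u_j(w)=\sum_{t\equiv j}w^t\Delta_t$ converge near $0$, and (2) says that
$$M(w)u(w)=(w^jE_j\phi)_{j=1}^D .$$
Therefore $u(w)$ extends analytically to the disc, with norm at most $D(1-\lambda|w|)^{1-D}\|\phi\|_p$. Cauchy's estimate on the circle $|w|=t/((t+1)\lambda)$ yields
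$$\|\Delta_t\|_p\le eD(t+1)^{D-1}\lambda^t\|\phi\|_p .$$
Summing over $t\le nD$ gives the upper bound.

*Lower bound.* If the features are independent uniform signs, their product is fixed by $R$. This settles the case $\lambda=1$.

Suppose that $\lambda>1$, and take $c$ and $z$ attaining (4). Write $c$ as a finite convex combination of vectors $c(u)$. Draw one of these $u$ with its weight, apply a uniformly random cyclic shift, and call the result $U$. Then
$$\mathbb E|U_j|^p=1/D,\qquad \mathbb E[U_{j-i}J(U_j)]=c_i/D .$$
Lemma 2 supplies systems indexed by $L$, and functions $V_j$ of $X_j$, such that $E_jV_{j-i}=c_iV_j+o(1)$ in $L^p$ as $L\to\infty$. Put
$$\eta_t=\sum_{i=0}^{D-1}z^{t-i}V_{t-i}.$$
Because $z$ is a root, $E_t\eta_t=o(1)$. Also
$$\eta_{t-1}-\eta_t=(z^{t-D}-z^t)V_t\tag{7}$$
is a function of $X_t$. Hence $(I-E_t)\eta_{t-1}=\eta_t+o(1)$, and so
$$R\eta_0=\eta_D+o(1)=z^D\eta_0+o(1).$$

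By Lemma 2, the norms $\|\eta_t\|_p$ do not depend on $L$. If $\|\eta_0\|_p$ were zero, then $\|\eta_1\|_p$ would be zero too, contradicting (7). Consequently, for every real polynomial $f$,
$$\Gamma_p(f(R))\ge|f(z^D)|.\tag{8}$$
Taking $f(x)=x^n$ proves the lower bound.

*The threshold.* If $p=2$ or $D=2$, then $\Gamma_p(R^n)$ grows at most polynomially, so $\lambda=1$. Otherwise take $u$ to be a positive multiple of $(a,-1,-1,0,\dots,0)$, with $a$ strictly between $2$ and $2^{1/(p-1)}$. Then (5) has the sign of $(a-2)(a^{p-1}-2)$, which is negative. The polynomial in (4) is real and monic, so it has a root greater than $1$. $\square$

### C. The Endpoint Norms

For $p=1$ and $p=\infty$ the worst case can be found exactly for each $n$.

**Proposition 1.** *Let $b_t=0$ for $t\le0$, and $b_t=\mathbf 1_{\{t\le D\}}+\sum_{i=1}^{D-1}b_{t-i}$ for $t\ge1$. Then, for $n\ge1$,*
$$\Gamma_1(R^n)=\Gamma_\infty(R^n)=1+\sum_{t\le nD}b_t .$$
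*This equals $4n$ for two agents. For three agents it equals $2F_{3n+2}-2$, where $F_k$ are the Fibonacci numbers with $F_1=F_2=1$.*

*Proof.* Unrolling (2) writes $R^n-I$ as a sum of $\sum_{t\le nD}b_t$ terms of the form $(-1)^kE_{j_1}\cdots E_{j_k}$, with $k\le nD$ and adjacent indices distinct. This gives the upper bound.

For the lower bound, take as sample space the words $v$ over $\{1,\dots,D\}$ that have length $|v|\le nD$ and adjacent letters distinct. Give $v$ probability proportional to $H^{|v|}$. Agent $j$ sees $v$ with its last letter deleted if that letter is $j$, and sees $v$ itself otherwise. Together the agents determine $v$.

If $|v|<nD$ and $v$ does not end in $j$, then $(E_jf)(v)\to f(vj)$ as $H\to\infty$. For $\phi(v)=(-1)^{|v|}$, every term of $R^n\phi$ therefore tends to $1$ at the empty word. Finally, use (1). $\square$

### D. One System with a Bounded Additive Rule

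The rules used in Theorem 2 depend on $p$ and are not uniformly bounded. Neither feature is needed when $p>2$. In particular, (3) fails as soon as there is a third agent.

**Theorem 3.** *For each $D\ge3$ there are a system and a bounded additive rule with the following properties. Each $X_j$ is a scalar standard normal variable, $X$ has a joint density, and*
$$\|r_n\|_2=o(1/n),\qquad \lim_{n\to\infty}\|r_n\|_p^{1/n}=\Lambda_D(p)>1\quad\text{for every }2<p<\infty .$$

*Proof.* By the Riesz–Thorin theorem, $\log\Gamma_p(R^n)$ is convex in $1/p$. By Theorem 2 the same holds for $\log\Lambda_D(p)$, so $\Lambda_D$ is continuous on $(1,\infty)$.

Put $W_n=R^n(I-R)$. For $2<s<p$, Lemma 3 and (8) give
$$C_{s,p}B_p(W_n)\ge\Gamma_s(W_n)\ge(\Lambda_D(s)-1)\Lambda_D(s)^n .$$
Taking $n$th roots, and then letting $s\uparrow p$, we obtain
$$\liminf_nB_p(W_n)^{1/n}\ge\Lambda_D(p).\tag{9}$$

List the rationals greater than $2$ as $p_1,p_2,\dots$. For each pair $(k,n)$ choose a system and a function $|\psi|\le1$ with
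$$\|W_n\psi\|_{p_k}>\tfrac12B_{p_k}(W_n).$$
We may assume that its features take finitely many values. Indeed, quantize the features along increasing generating partitions, and replace $\psi$ by its conditional expectation given the quantized features. By martingale convergence, the new operators $E_j$ converge strongly in $L^{p_k}$ and the new functions converge to $\psi$.

Mix these systems with weights proportional to $2^{-k}n^{-2}$. Let $\psi$ denote the combined function, and put $\phi=2^{-D}(I-R)\psi$. The function $(I-R)\psi$ is the sum of the first $D$ updates for $\psi$, and update $j$ is bounded by $2^{j-1}$. Hence $\phi$ is bounded additive.

For $p\ge p_k$, the piece labelled $(k,n)$ shows that $\|r_n\|_p\ge\gamma_kn^{-1}B_{p_k}(W_n)$, where $\gamma_k>0$ does not depend on $n$. By (9) and continuity, $\liminf_n\|r_n\|_p^{1/n}\ge\Lambda_D(p)$. Theorem 2 gives the matching upper bound.

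For any finite product $R$ of orthogonal projections on a Hilbert space and any vector $\psi$, one has $\|R^n(I-R)\psi\|=o(1/n)$; see [4] and [5, Theorem 1.4]. This is the claim about $\|r_n\|_2$.

It remains to make the marginals normal. Each $X_j$ takes countably many values. Partition the line into intervals whose standard normal probabilities are the probabilities of these values. Given $X$, draw the variables $\tilde X_j$ independently, each from the normal law restricted to the interval assigned to $X_j$. Then $\tilde X$ has a density and standard normal marginals. Since $\tilde X_j$ determines $X_j$ and $\mathbb E[f(X)\mid\tilde X_j]=E_jf$, the run of ICEA is unchanged. $\square$

## VI. Numerical Values of the Growth Factor

For three agents, take $u$ proportional to $(a,-b,-b)$ with $a,b>0$. Then $c_1=c_2=-\kappa$, and (4) gives
$$\Lambda_3(p)\ge\Big(\frac{\kappa+\sqrt{\kappa^2+4\kappa}}2\Big)^3,\qquad \kappa=\frac{a^{p-1}b+ab^{p-1}-b^p}{a^p+2b^p},$$
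whenever $\kappa>0$. Table I lists some values.

| $p$ | $(a,b)$ | $\kappa$ | $\Lambda_3(p)$ exceeds |
|---|---|---|---|
| 3 | $(5,3)$ | $93/179$ | $1.07$ |
| 4 | $(3,2)$ | $62/113$ | $1.20$ |
| 6 | $(3,2)$ | $518/857$ | $1.46$ |
| 8 | $(4,3)$ | $51339/78658$ | $1.71$ |

*Table I. Lower bounds on the worst-case growth per round for three agents.*

Since $1.2^4>2$, the three-agent system of Theorem 3 has $\mathbb E\,r_n^4\ge2^n$ for all large $n$, although $|\phi|\le1$ and the RMSE tends to zero.

As $p\to\infty$, $\Lambda_3(p)$ tends to $2+\sqrt5$, the cube of the golden ratio. The upper bound follows from $|c_i|\le1$. The lower bound follows because $\kappa\to b/a$ whenever $b<a$.

## VII. Problems of ICEA and Possible Improvements

### A. Limitations of Every Linear Protocol

One might try to stabilize ICEA with smaller steps, a different order, or averaging. The next theorem shows that none of these succeeds if it is fixed in advance.

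**Theorem 4.** *Let $D\ge3$ and $2<p<\infty$. There is a constant $c_p>0$ such that, for all sufficiently small $\epsilon>0$, every linear protocol $W$ satisfies*
$$\mathcal E_2(W)\le\epsilon\quad\Longrightarrow\quad\mathcal E_p(W)\ge e^{c_p/\epsilon}.$$
*Conversely, for every $0<\epsilon\le1$ some linear protocol has $\mathcal E_2(W)\le\epsilon$ and $\mathcal E_\infty(W)\le 9\cdot3^{\sqrt D/\epsilon}$.*

*Proof of the lower bound.* We attach a polynomial to $W$, bound it on an interval using $\mathcal E_2$, and bound it on a disc using $\mathcal E_p$. Agents $4,\dots,D$ receive constant features, so they return zero on the mean-zero functions used below.

For $x\in\mathbb C$, let $G(x)$ be the $3\times3$ matrix with diagonal entries $1$ and all other entries $(x-1)/2$. Its rows sum to $x$. For $j\le3$, let $\Pi_j$ be $G(x)$ with all rows except row $j$ replaced by zero. For $j>3$, let $\Pi_j=0$. Define
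$$h(x)=W(\Pi_1,\dots,\Pi_D)\mathbf 1,\qquad P(x)=\tfrac13\sum_{k=1}^3h_k(x),$$
where $\mathbf 1=(1,1,1)^{\mathsf T}$. Then $P$ is a real polynomial. At $x=0$ every $\Pi_j$ annihilates $\mathbf 1$, so $P(0)=1$.

*The interval.* For $0<x\le1$, the matrix $G(x)$ is the Gram matrix of unit vectors $a_1,a_2,a_3\in\mathbb R^3$. Let $\Theta$ be uniform on the unit sphere, and put $X_j=\langle\Theta,a_j\rangle$. Then $E_jX_k=G_{jk}X_j$ and $\mathbb E[X_jX_k]=G_{jk}/3$.

The rule $\phi=\frac13\sum_kX_k$ is bounded additive, and $W\phi=\frac13\sum_kh_kX_k$. Since $\mathbf 1$ is an eigenvector of $G$ with eigenvalue $x$,
$$\epsilon^2\ge\tfrac1{27}h^{\mathsf T}Gh\ge\tfrac19\,xP(x)^2.\tag{10}$$

*The disc.* Put $s=(p+2)/2$, and define $J$ with exponent $s$. Let $u^w$ be the vector $(2+w,-1,-1)$, normalized in $\ell^s$. As $w\to0$ in $\mathbb C$,
$$\Big(\sum_ju_j^w\Big)\Big(\sum_jJ(u_j^w)\Big)=\frac{2^{s-1}-2}{2^s+2}\,w+O(|w|^2).$$
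The coefficient of $w$ is positive. Fix a small $\tau\in(0,1]$. The convex hull of the four values at $w=\pm\tau,\pm i\tau$ then contains a disc $|x|\le d^2$, where $0<d\le1$. Both $\tau$ and $d$ depend only on $p$.

Given $x$ in this disc, draw one of the four vectors $u^w$ with convex weights representing $x$. Permute its coordinates uniformly at random, and call the result $U$. The matrix associated with $U$ in Lemma 2 has unit diagonal, equal off-diagonal entries and row sums $x$. It is therefore $G(x)$. Lemma 2, with exponent $s$, gives
$$\lim_{L\to\infty}\Big\|W\sum_kV_k\Big\|_s=\Big\|\sum_kh_k(x)U_k\Big\|_s\ge|P(x)|\,\Big\|\sum_kU_k\Big\|_s\ge\frac\tau5|P(x)|.$$
The first inequality is Jensen's inequality for the average over permutations.

On the other hand, $V_k=E_kV_k$ and $\|V_k\|_s\le1$. By Lemma 3,
$$\Big\|W\sum_kV_k\Big\|_s\le\sum_k\Gamma_s(WE_k)\le C_{s,p}\sum_kB_p(WE_k)\le3C_{s,p}\,\mathcal E_p(W).$$
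Thus, for a constant $C$ depending only on $p$,
$$|P(x)|\le M:=C\,\mathcal E_p(W),\qquad|x|\le d^2.\tag{11}$$

*Comparison.* Let $f(y)=yP(y^2)$, so that $f'(0)=1$. By (10), $|f|\le3\epsilon$ on $[-1,1]$. By (11), $|f|\le M$ on the disc $|y|\le d$.

Let $m\ge1$. By Cauchy's estimates, the Taylor polynomial $f_m$ of degree $m$ differs from $f$ by at most $M2^{-m}$ on $[-d/2,d/2]$. Bernstein's inequality at the midpoint of this interval gives
$$1=f_m'(0)\le\frac{2m}d\big(3\epsilon+M2^{-m}\big).$$
Taking $m=\lfloor d/(12\epsilon)\rfloor$ yields $M\ge d\,2^m/(4m)$, which proves the lower bound. $\square$

The bound also holds for expected errors when the protocol is drawn at random from a finite list, as happens with random orders. The mean of $W$ is then a linear protocol, and by convexity its errors are at most the expected errors.

### B. A Matching Protocol

*Proof of the converse in Theorem 4.* Let $m$ be the least odd integer with $m\ge\sqrt D/\epsilon$. Write the Chebyshev polynomial of degree $m$ as
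$$T_m(y)=T_m'(0)\,y\,Q(y^2).$$
Then $Q(0)=1$. Since $|T_m'(0)|=m$, we have $xQ(x)^2\le m^{-2}$ on $[0,1]$.

Take $W=Q(A)$ with $A=D^{-1}\sum_jE_j$. On $L^2$ we have $0\le A\le I$ and $E_j\le DA$. Hence
$$\|WE_j\|_{2\to2}^2=\|WE_jW\|_{2\to2}\le D\,\|WAW\|_{2\to2}\le D/m^2\le\epsilon^2,$$
and so $\mathcal E_2(W)\le\epsilon$.

The Chebyshev recurrence shows that the absolute values of the coefficients of $T_m$ sum to at most $3^m$. Since $A$ is a contraction on $L^\infty$, we get $\mathcal E_\infty(W)\le3^m\le9\cdot3^{\sqrt D/\epsilon}$. $\square$

Theorem 4 does not cover data-dependent schedules, such as the greedy rule suggested in [1], or nonlinear operations. For example, if $|\phi|\le1$ is known, the center can clip its prediction to $[-1,1]$. An RMSE of $\epsilon$ then gives a $p$th error moment of at most $2^{p-2}\epsilon^2$, although the estimator need no longer be additive.

## VIII. Conclusions

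For arbitrary feature distributions, the stability of ICEA beyond mean square is special to two agents. With two agents, all finite moments of the error tend to zero on bounded additive rules, and the worst growth on general rules is polynomial. With three or more, every moment above the second can diverge exponentially on a single bounded additive rule, at exactly the rate given by (4). Among linear protocols, the smallest worst-case $L^p$ error, $p>2$, compatible with an RMSE guarantee $\epsilon$ on such rules is then $e^{\Theta(1/\epsilon)}$. Whether data-dependent selection of the agents can do better remains open.

## IX. Appendix

**Lemma 1.** *Let $1<s<\infty$ and $m=\max(s,2)$. For every system and every $k\ge1$,*
$$\|(I-E_2)(E_1E_2)^k\|_{s\to s}\le C_sk^{-1/m}.$$

*Proof.* We use two published facts. The first is the uniform convexity inequality [15]
$$\Big\|\frac{f+g}2\Big\|_s^m+\min(1,s-1)\Big\|\frac{f-g}2\Big\|_s^m\le\frac{\|f\|_s^m+\|g\|_s^m}2 .$$
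For $g=E_2f$, Jensen's inequality gives $\|(f+g)/2\|_s\ge\|g\|_s$. Hence
$$\|f-E_2f\|_s^m\le C_s\big(\|f\|_s^m-\|E_2f\|_s^m\big).\tag{12}$$

The second is Blunck's interpolation theorem [16]. If an operator $H$ is power bounded on $L^1$ and $L^\infty$, and $\sup_kk\|H^k-H^{k+1}\|$ is finite on $L^2$, then this supremum is finite on $L^s$. The theorem applies to $H=E_1E_2E_1$, which is a positive semidefinite contraction on $L^2$. The resulting bound is uniform over systems, since otherwise a mixture would violate the theorem.

Let $\|f\|_s\le1$ and $f_k=(E_1E_2)^kf=H^{k-1}f_1$. Since $\|E_2f_k\|_s\ge\|f_{k+1}\|_s$, (12) gives
$$\|f_k-E_2f_k\|_s^m\le C_s\big(\|f_k\|_s^m-\|f_{k+1}\|_s^m\big)\le mC_s\|f_k-f_{k+1}\|_s\le C_s'/k.\qquad\square$$

**Lemma 2.** *Let $1<p<\infty$. Let $U$ be a random vector in $\mathbb C^D$ with finitely many values and with $\mathbb E|U_j|^p>0$ for all $j$. Put*
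$$G_{jk}=\frac{\mathbb E[U_kJ(U_j)]}{\mathbb E|U_j|^p}.$$
*For each $L>0$ there are a system and mean-zero functions $V_j$ of $X_j$ such that*
$$\Big\|\sum_kh_kV_k\Big\|_p=\Big\|\sum_kh_kU_k\Big\|_p\quad\text{for all }h\in\mathbb C^D,$$
*and $\|E_jV_k-G_{jk}V_j\|_p\to0$ as $L\to\infty$.*

*Proof.* Let $\vartheta$ be a uniform angle, and let $\sigma$ have density proportional to $e^{-p\sigma}$ on $[0,L]$. Take $\vartheta$, $\sigma$ and $U$ independent, and set
$$S=e^{\sigma+i\vartheta},\qquad X_j=SU_j,\qquad V_j=X_j/\|S\|_p .$$
The norm identity follows from independence. Since $\mathbb ES=0$, the $V_j$ have mean zero, and $E_jX_k=0$ on the event $X_j=0$.

Now let $x\ne0$. The measure $d\sigma\,d\vartheta$ is invariant under multiplication by nonzero complex numbers. Bayes' rule therefore gives, for values $u$ with $u_j\ne0$,
$$\Pr(U=u\mid X_j=x)\ \propto\ \Pr(U=u)\,|u_j|^p\,\mathbf 1\{0\le\ln|x/u_j|\le L\}.$$
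Let $b$ be the largest of the numbers $\ln|u_j/u_j'|$, taken over all $j$ and all nonzero values $u_j,u_j'$ of $U_j$. When $b\le\sigma\le L-b$, all the indicators equal $1$ at $x=X_j$. Since $X_k=X_jU_k/U_j$ and $|u_j|^p/u_j=J(u_j)$, we then have $E_jX_k=G_{jk}X_j$.

In every case $|E_jX_k-G_{jk}X_j|\le C|S|$, with $C$ depending only on $p$ and the law of $U$. Under the weight $|S|^p/\mathbb E|S|^p$, the variable $\sigma$ is uniform on $[0,L]$. Therefore
$$\|E_jV_k-G_{jk}V_j\|_p^p\le2bC^p/L.\qquad\square$$

**Lemma 3.** *For $2<s<p<\infty$, every real polynomial $W$ in $E_1,\dots,E_D$ satisfies*
$$\Gamma_s(W)\le C_{s,p}B_p(W).$$

*Proof.* Put $B=B_p(W)$, and note that $B_2(W)\le B$. Let $q\in\{p',2\}$. By duality, $\|W^*f\|_1\le B\|f\|_q$ in every system.

Fix a system and a real $f\in L^q$, and put $g=W^*f$. Take independent copies $X^{(1)},\dots,X^{(m)}$ of $X$ and independent uniform signs $\varepsilon_1,\dots,\varepsilon_m$. Let agent $j$ see $(X_j^{(i)},\varepsilon_i)_{i\le m}$. In this new system each $E_j$ acts term by term on $\sum_i\varepsilon_if(X^{(i)})$, and hence so does $W^*$. It follows that
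$$\mathbb E\max_i|g(X^{(i)})|\le\Big\|\sum_i\varepsilon_ig(X^{(i)})\Big\|_1\le B\,\Big\|\sum_i\varepsilon_if(X^{(i)})\Big\|_q\le Bm^{1/q}\|f\|_q .$$
The last step uses $\mathbb E|\sum_i\varepsilon_ia_i|^q\le(\sum_ia_i^2)^{q/2}\le\sum_i|a_i|^q$, which holds because $q\le2$.

Let $y>0$ and $\pi=\Pr(|g|>y)$. If $\pi>0$, choose $m=\lceil1/\pi\rceil\le2/\pi$. The left side is then at least $(1-e^{-1})y$, so
$$y\,\Pr(|g|>y)^{1/q}\le4B\|f\|_q .$$
Thus $W^*$ has weak types $(p',p')$ and $(2,2)$ with constant $4B$ in every system. The Marcinkiewicz interpolation theorem bounds its norm on $L^{s'}$ by $C_{s,p}B$. Duality completes the proof. $\square$
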